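# Worst case examples of the dual forest assignment algorithm under log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual forest algorithm of Achatz, Kleinschmidt and Paparrizos needs at most $n(n-1)/2$ iterations on an $n\times n$ assignment problem. Papamanthou, Paparrizos, Samaras and Stergiou gave matrices that attain this bound. We determine how resistant to noise such examples can be made. Let independent noise with a log-concave density $f$ be added to every entry of a matrix in $[0,1]^{n\times n}$, and suppose that an interval of length $1/20$ carries all but $n^{-3}$ of the mass of $f$. Then the largest expected number of iterations is $\Theta(n\min\{n,H\})$, where $H=nf(q)$ and $q$ is the $1/n$-quantile of the noise. In particular, $\Omega(n^2)$ iterations can be forced under uniform noise on $[0,1/20]$. By contrast, Gaussian noise of any fixed variance leaves only $O(n\log n)$. Under uniform noise of width $o(1/\log^2 n)$, explicit matrices force $(1-o(1))\,n(n-1)/2$ iterations with high probability.

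*MSC:* 90C08; 90C27; 68Q87

*Keywords:* Assignment problem; Exterior point algorithm; Worst case examples; Smoothed analysis

## 1. Introduction

Many algorithms solve the Assignment Problem (AP) in $O(n^3)$ time; see the survey [1]. Those of simplex type include Balinski's signature method [2], the exterior point algorithm of Paparrizos [3] and the dual forest algorithm [4]. The last of these performs at most $n(n-1)/2$ iterations. Starting from examples of Balinski [5], Papamanthou et al. [6] constructed test problems on which it performs exactly this number.

A hard test problem says more about an algorithm if it remains hard when its data are inexact. When the matrices of [6] are scaled to $[0,1]$, the inequalities that govern their pivot sequence hold with a margin of only $O(n^{-2})$. One may therefore suspect that a little noise removes quadratic behavior altogether.

This paper shows that the answer depends on the lower tail of the noise. We perturb all entries of a matrix in $[0,1]^{n\times n}$ independently, using a log-concave density $f$. Put $H=nf(q)$, where $q$ is the $1/n$-quantile. Roughly, $1/H$ is the uncertainty in the minimum of $n$ noise samples. We prove the following.

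- If an interval of length $1/20$ carries all but $n^{-3}$ of the mass of $f$, then some matrix forces $\Omega(n\min\{n,H\})$ expected iterations, and no matrix forces more than a constant times this (Theorems 5 and 9). For uniform noise on $[0,1/20]$ the order is $n^2$.
- If $H/(n\log^2 n)\to\infty$, then explicit matrices force $(1-o(1))\,n(n-1)/2$ iterations with probability $1-O(1/n)$ (Theorem 7). This covers uniform noise of width $o(1/\log^2 n)$.

Unlike [6], we do not prescribe the entering arcs. The cost differences that drive our examples can be about $n$ times smaller than the noise on a single entry. They take effect because the algorithm itself selects minima over large blocks of entries.

The model is the smoothed analysis of Spielman and Teng [7]. The closest lower bounds are those of Brunsch et al. [8] for successive shortest paths and of Cornelissen and Manthey [9] for the network simplex method. They concern capacitated flow problems, and those of [10,11] concern general linear programs. For the AP with Gaussian noise, Friedlander [12] determined the stability radius of the optimal solution. A gap between uniform and Gaussian noise is known for the number of left-to-right maxima of a sequence [13]. We know of no earlier published bound for the dual forest algorithm that takes noise into account.

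Section 2 describes the algorithm and the noise. Section 3 presents the generation scheme, and Section 4 proves the bounds. Section 5 evaluates them for particular distributions. Conclusions follow in Section 6.

## 2. Basic definitions

### 2.1. Mathematical formulation

The AP asks for a perfect matching of rows $i$ to columns $j$ with minimum total cost $\sum c_{ij}$. We write its dual as

$$\max\ \sum_i u_i-\sum_j p_j\qquad\text{s.t.}\qquad s_{ij}=c_{ij}-u_i+p_j\ge 0 .$$

We call $p_j$ the *price* of column $j$. An arc $(i,j)$ is *tight* if its reduced cost $s_{ij}$ is zero. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

### 2.2. The Dual Forest Algorithm

The algorithm keeps a dual feasible solution and a spanning forest of tight arcs. Each tree is rooted at a column, and each non-root column has one parent row and one child row. The trees whose roots have degree at least two form $F^S$, and the others form $F^D$. (In [6] the threshold is printed as one. Both readings give the same start on the examples of [6]. With threshold two, $F^S=\emptyset$ signals optimality.)

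Initially $p=0$, $u_i=\min_j c_{ij}$, and each row is a child of a column attaining this minimum. While $F^S\neq\emptyset$, the algorithm finds

$$\delta=s_{gh}=\min\{s_{ij}: i\in F^S,\ j\in F^D\},$$

adds $\delta$ to all $u_i$ and $p_j$ in $F^S$, and inserts the arc $(g,h)$. There are three types of iteration.

1. Column $h$ is not a root. The arc to its parent leaves, and its subtree now hangs from $g$.
2. Column $h$ is a root of degree one. Its whole tree now hangs from $g$.
3. Column $h$ is isolated. The last arc on the path from $g$ to its root leaves, and the part cut off is rooted at $h$.

Let $\nu(c)$ be the number of iterations. By [4], $\nu(c)\le n(n-1)/2$. Note that a non-root never becomes a root, and that every root of $F^S$ has been a root of $F^S$ since the start.

We call the running sum of the values $\delta$ the *time*. During an iteration we let the duals in $F^S$ grow at unit speed, and after termination we keep them constant. This defines continuous nondecreasing functions $u(t)$ and $p(t)$. Row $i$ is *assigned* to its parent column $\pi(i)$. The *load* of a column is the number of rows assigned to it, and a column of load zero is *empty*.

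### 2.3. The noise

Let $n\ge2$, and let the entries of $\xi$ be independent with log-concave density $f$. We study

$$S(n,f)=\sup_{a\in[0,1]^{n\times n}}\mathbb E\,\nu(a+\xi).$$

Define $q$ by $\Pr(\xi_{ij}\le q)=1/n$, and set $H=nf(q)$. The noise has *amplitude at most* $\sigma$ if some interval of length $\sigma$ has probability at least $1-n^{-3}$. Such an interval contains $q$.

Shifting all costs or scaling them by a positive factor does not affect the pivots. **In Sections 3 and 4 we therefore use**

$$c=a+\zeta,\qquad a\in[0,H]^{n\times n},\qquad \zeta_{ij}=H(\xi_{ij}-q).$$

The distribution function $G$ of $\zeta_{ij}$ satisfies $G(0)=G'(0)=1/n$. On the support of a log-concave density, $G'/G$ is nonincreasing and $G'/(1-G)$ is nondecreasing [14]. Comparison with the values at zero gives

$$G(-x)\le e^{-x}/n,\qquad 1-G(x)\le e^{-x/n}\qquad(x\ge0),\tag{1}$$

$$G'(x)\le\min\{1,\ G(x)+2/n\}\qquad(x\in\mathbb R).\tag{2}$$

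In particular, $\zeta_{ij}^+$ is stochastically dominated by an exponential variable of mean $n$. If the amplitude is at most $\sigma$, then with probability at least $1-1/n$ all $\zeta_{ij}$ lie in one interval of length $\sigma H$ containing zero. Almost surely the entries of $c$ are linearly independent over $\mathbb Q$, and so are those of $\zeta$. We assume this throughout.

## 3. Methodology

We first describe the prices without reference to the pivots. Let $\pi$ be any map from rows to columns, and let $p\in[0,t]^n$. Call $(p,\pi)$ a *$t$-equilibrium* if

- each $\pi(i)$ minimizes $c_{ij}+p_j$ over $j$;
- each empty column has price $0$;
- each column of load at least two has price $t$.

The pair held by the algorithm at time $t$ is a $t$-equilibrium. Part (a) below adapts the minimal price argument of Demange, Gale and Sotomayor [15].

**Lemma 1.** *The following statements hold, also when one arc is deleted from the problem.*

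*(a) Every $t$-equilibrium $(p',\pi')$ satisfies $p'\ge p(t)$.*

*(b) If $(p,\pi)$ and $(p',\pi')$ are $t$-equilibria, then so is $((1-\eta)p+\eta p',\pi)$ for $0\le\eta\le1$.*

**Proof.** (a) Otherwise let $\tau<t$ be the last time with $p(\tau)\le p'$, and consider the forest held just after $\tau$. No arc from a row of $F^S$ to a column of $F^D$ is tight at time $\tau$. The set $J$ of columns of $F^S$ with $p_j(\tau)=p'_j$ is nonempty. Let $I$ be the set of their neighbors in the forest.

For $i\in I$ we have $\min_j(c_{ij}+p'_j)=u_i(\tau)$, and this minimum is attained only in $J$. Hence $\pi'(I)\subseteq J$. Every column of $J$ has degree at least two, so acyclicity gives $2|J|\le|I|+|J|-1$. Thus some $j\in J$ has load at least two under $\pi'$. This contradicts $p'_j=p_j(\tau)\le\tau<t$.

(b) For every $\pi$ and every $p\in[0,t]^n$,

$$\sum_i c_{i\pi(i)}+t\sum_j(\operatorname{load}(j)-1)^+\ \ge\ \sum_i\min_j(c_{ij}+p_j)-\sum_j p_j ,$$

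with equality exactly for equilibria. The left side depends only on $\pi$ and the right side only on $p$. So $(p',\pi)$ is also an equilibrium. For fixed $\pi$ the equilibrium conditions are linear in $p$. □

### The generation scheme

Choose integers $m$, $N=n-4m$ and $L\le N$, and positive numbers $K,\Lambda$ with

$$2KL\le\Lambda\le H/20.\tag{3}$$

Put $\kappa_r=5\Lambda+Kr$. The columns consist of four sets $R,B,Y_0,Y_1$ of size $m$ and the *private* columns $z_1,\dots,z_N$. The rows consist of two *ballast* rows for each column of $R$, two sets $X_0,X_1$ of size $m$, and rows numbered $1,\dots,N$. Rows $1,\dots,L$ are the *clock* rows. The matrix $a$ is as follows, with every unlisted entry equal to $H$.

| Row | Entries of $a$ |
|---|---|
| ballast row | $0$ on its own column of $R$ |
| $x\in X_b$ | $0$ on $Y_b$; $\ w_j+5\Lambda$ on each $z_j$ with $w_j<H$ |
| $r\le L$ | $0$ on $R$; $\ 2\kappa_r$ on $B$; $\ \kappa_r$ on $Y_{r\bmod 2}$; $\ w_r$ on $z_r$ |
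| $r>L$ | $w_r$ on $z_r$ |

We use two choices of $w$.

- **Scheme I:** $w_r=H$ for $r\le L$, and $w_r=0$ for $r>L$.
- **Scheme II:** $L=N$ and $w_r=r\Delta$, where $\Delta=H/(2n)$.

In both cases $a\in[0,H]^{n\times n}$.

The idea is that the clock rows move from $R$ to $B$ one after another. When row $k$ moves, it has the largest value of $u_r-\kappa_r$. The block $X_b\times Y_b$ with $b=k\bmod2$ relays this value to the private columns. Their parents therefore alternate between $X_0$ and $X_1$, and each change costs an iteration.

For the rest of this section assume that all $|\zeta_{ij}|\le\Lambda$. Call $t$ *admissible* if $10\Lambda\le t\le3H/4$. At an admissible time we have three simple facts.

- **(F1)** Every row has a zero in $a$, so $u_i\le t+\Lambda<H-\Lambda$. Hence no arc with $a_{ij}=H$ is tight.
- **(F2)** Every column of $R$ receives its two ballast rows, so it has price $t$.
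- **(F3)** Within each of $B,Y_0,Y_1$, prices differ by at most $2\Lambda$. Indeed, every row of $a$ is constant on the set, and a column of positive price is a cheapest column for some row.

**Lemma 2.** *At an admissible time, $\pi$ maps $X_b$ bijectively onto $Y_b$ and assigns no other row to $Y_b$, for $b=0,1$.*

**Proof.** Let $\omega_b$ be the least price in $Y_b$. Suppose a column of $Y_b$ has load at least two. Then $\omega_b\ge t-2\Lambda>0$, so more than $m$ rows are assigned to $Y_b$. One of them is a clock row $r$, and $u_r\ge4\Lambda+\omega_b\ge t+2\Lambda$, contrary to (F1). So all loads in $Y_b$ are at most one.

Call $b$ *bad* if a row of $X_b$ is assigned to a private column. The assertion holds for each $b$ that is not bad. Suppose there is a bad $b$, take one with least $\omega_b$, and let $x\in X_b$ be assigned to $z_r$. Then

$$w_r+4\Lambda+p_{z_r}\le u_x\le\omega_b+\Lambda.$$

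Thus $p_{z_r}<t$, so $z_r$ has load one. Row $r$ is assigned elsewhere and must be a clock row. Also $\omega_b>0$, so $Y_b$ has no empty column and receives a clock row $r'$. We have

$$u_r\le w_r+\Lambda+p_{z_r}\le\omega_b-2\Lambda,\qquad u_{r'}\ge\omega_b+4\Lambda .$$

If $\pi(r)\in R\cup B$, then the costs of $r$ and $r'$ in that column differ by at most $2KL+2\Lambda\le3\Lambda$. This gives $u_{r'}\le u_r+3\Lambda$, a contradiction. If $\pi(r)\in Y_{b'}$, then $b'$ is bad and $u_r\ge\omega_{b'}+4\Lambda\ge\omega_b+4\Lambda$, again a contradiction. □

Let $r$ be a clock row, let $b=r\bmod2$, and let $w_j<H$. An *$(r,j)$-matching* is a perfect matching between $X_b\cup\{r\}$ and $Y_b\cup\{z_j\}$ that avoids the arc $(r,z_j)$. Let $d_{rj}$ be the least $\zeta$-weight of an $(r,j)$-matching minus the least $\zeta$-weight of a perfect matching between $X_b$ and $Y_b$. Define

$$\varphi_{rj}(t)=u_r(t)-\kappa_r-w_j-5\Lambda-d_{rj}.$$

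We say that clock row $k$ *wins* $z_j$ at time $t$ if $\varphi_{kj}(t)>0$ and $\varphi_{kj}(t)>\varphi_{rj}(t)$ for every other clock row $r$.

**Lemma 3.** *Let $t_1<\dots<t_L$ be admissible times. Then $\nu(c)$ is at least the number of pairs $(k,j)$ such that $k$ wins $z_j$ at time $t_k$ and $k+1$ wins $z_j$ at time $t_{k+1}$.*

**Proof.** Fix an admissible time. By Lemma 2 and dual feasibility, the least $\zeta$-weight of a perfect matching between $X_b$ and $Y_b$ equals $\sum_{X_b}u_x-\sum_{Y_b}p_y$. Every $(r,j)$-matching has $a$-weight $\kappa_r+w_j+5\Lambda$. So the least total reduced cost of an $(r,j)$-matching is $p_{z_j}-\varphi_{rj}$. Therefore

$$p_{z_j}\ge\varphi_{rj},\quad\text{with equality if some $(r,j)$-matching is tight.}\tag{4}$$

Suppose $k$ wins $z_j$. Then $p_{z_j}>0$, so $z_j$ has been in $F^S$. Initially only row $j$ can be attached to $z_j$, so $z_j$ was never a root of $F^S$. Hence it is now a non-root. By (F1) and Lemma 2, its child is row $j$ and its parent is a row $x\in X_b$ for some $b$. We show that $b=k\bmod2$.

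Let $Z\subseteq Y_b$ be the smallest set that contains $\pi(x)$, and contains $\pi(x')$ whenever $x'\in X_b$ has a tight arc into $Z$. Since $u_x\ge4\Lambda$, all prices in $Y_b$ are positive. If no clock row had a tight arc into $Z$, then all rows with tight arcs into $Z$ would be assigned to $Z$. Lowering the prices in $Z$ by a small common amount would then preserve the equilibrium, contrary to Lemma 1(a).

So some clock row $r\equiv b\pmod 2$ has a tight arc into $Z$. By the definition of $Z$, an alternating path of tight arcs leads from $r$ through $x$ to $z_j$. Exchanging along it gives a tight $(r,j)$-matching. By (4), $\varphi_{rj}=p_{z_j}\ge\varphi_{kj}$, and so $r=k$.

Now fix one forest held at each time $t_k$. For each pair $(k,j)$ in the statement, the forest at $t_{k+1}$ has an arc ending in $z_j$ that the forest at $t_k$ lacks. That arc entered in between. Different pairs give different iterations. □

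## 4. Proof of correctness

### 4.1. The order of magnitude

We need $d_{rj}$ to be typically bounded, although a single $\zeta_{ij}$ may be of order $n$. We use the theorem of [16,17] that the $m\times m$ AP with independent exponential costs of mean one has expected optimum $\sum_{i\le m}i^{-2}$. The treatment of the positive part below is related to [18], and the use of increments of the mean is in the spirit of [19].

**Lemma 4.** *For $n\ge80$ there is an $m$ with $n/20\le m\le n/8$ such that*

$$\Pr(d_{rj}\ge x)\le\frac{20}{n}+\frac{20}{x}\quad(x>0),\qquad \mathbb E\,d_{rj}^-\le80 .$$

**Proof.** Write $d=d_{rj}$, and let $\zeta_0$ be the noise on the arc $(r,z_j)$. It is independent of $d$. Let $A_m$ be the optimal $\zeta$-weight on $X_b\times Y_b$. Let $A_{m+1}$ be the optimal $\zeta$-weight on $(X_b\cup\{r\})\times(Y_b\cup\{z_j\})$, with all arcs allowed. Then

$$A_{m+1}-A_m=\min\{d,\zeta_0\}.$$

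The larger optimum uses $(r,z_j)$ exactly when $\zeta_0<d$. By symmetry this has probability $1/(m+1)$, so $\mathbb E\,G(d)=1/(m+1)$. By (1) we have $1/G(x)\le1+n/x$, and hence

$$\Pr(d\ge x)\le\frac{1+n/x}{m+1}.$$

Also by (1),

$$\mathbb E\min\{d,\zeta_0\}^+\le\mathbb E\int_0^{d^+}e^{-x/n}\,dx\le n\,\mathbb E\,G(d)=\frac n{m+1}.$$

Since $d^-\le\min\{d,\zeta_0\}^-$, it follows that

$$\mathbb E\,d^-\le\frac n{m+1}+\mathbb EA_m-\mathbb EA_{m+1}.\tag{5}$$

Domination by exponential costs gives $\mathbb EA_m\le2n$. By (1), the minimum of at most $n$ entries has expectation at least $-1$. Summing row minima gives $\mathbb EA_m\ge-m$.

Put $m_0=\lfloor n/16\rfloor\ge n/20$. Over $m_0\le m<2m_0$, the right sides of (5) sum to at most $n+2n+2m_0\le4n$. One of them is therefore at most $4n/m_0\le80$. □

**Theorem 5.** *If $f$ is log-concave with amplitude at most $1/20$, then $S(n,f)\ge10^{-7}\,n\min\{n,H\}$.*

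**Proof.** Put $\Lambda=H/20$. The event $\mathcal E$ that all $|\zeta_{ij}|\le\Lambda$ has probability at least $1-1/n$.

If $\min\{n,H\}<10^6$, let $a$ have first column zero and all other entries $H$. On $\mathcal E$ there are $n-1$ isolated columns at the start. Thus $\mathbb E\nu\ge(n-1)/2\ge n/4$, which suffices.

Otherwise use Scheme I with $m$ from Lemma 4 and

$$K=4000,\qquad L=\lfloor\min\{m/2,\ \Lambda/(2K)\}\rfloor,\qquad t_k=2\kappa_k .$$

Then (3) holds and the times $t_k$ are admissible.

*Step 1: the columns used in $B$.* For a set $I$ of clock rows, let $C(I)$ be the set of columns used by the unique matching of $I$ into $B$ of least $\zeta$-weight. We use the nesting property (cf. [20]) that $I\subseteq I'$ implies $C(I)\subseteq C(I')$.

To see this, suppose a column lies in $C(I)\setminus C(I')$. It starts a path in the symmetric difference of the two matchings. The path ends in a column, because both matchings cover $I$. Exchanging along it gives new matchings of $I$ and $I'$ with the same combined weight, contrary to uniqueness.

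Write $[L]=\{1,\dots,L\}$. Let $\gamma_r$ be the second smallest $\zeta_{ry}$ over $y\in B\setminus C([L]\setminus\{r\})$. This set is independent of row $r$ and has at least $m/2+1$ elements. Put also

$$\rho_r=\min_{y\in R}\zeta_{ry},\qquad \mu_r=\min_{y\in R\cup B}\zeta_{ry}.$$

Exponential domination gives $\mathbb E\rho_r^+\le n/m\le20$ and $\mathbb E\gamma_r^+\le4n/m\le80$.

*Step 2: the duals at time $t_k$.* Assume $\mathcal E$. By (F1) and Lemma 2, every clock row is assigned to $R\cup B$, and only clock rows are assigned to $B$. Since $L<m$, some column of $B$ is empty. By (F3), all prices in $B$ are at most $2\Lambda<t_k$, so all loads in $B$ are at most one.

Let $I$ be the set of rows assigned to $B$. Empty columns have price zero, so by duality these rows occupy exactly $C(I)$. By nesting, at most one column outside $C([L]\setminus\{r\})$ is occupied. Consequently

$$u_r\le2\kappa_r+\gamma_r,\qquad u_r\le2\kappa_k+\rho_r,\qquad u_k\ge2\kappa_k+\mu_k .$$

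Using the first inequality for $r<k$ and the second for $r>k$, we get

$$u_r-\kappa_r\le\kappa_k-K|r-k|+\rho_r^++\gamma_r^+\qquad(r\ne k).$$

*Step 3: counting.* Fix $j>L$. The variables $Q_r=\rho_r^++\gamma_r^++d_{rj}^-$ are identically distributed, with mean at most $180$. Suppose that $\mathcal E$ holds and

$$\mu_k>-K/4,\qquad d_{kj}<K/4,\qquad Q_r\le K|r-k|/2\quad\text{for all }r\ne k.\tag{6}$$

Then $\varphi_{kj}(t_k)>K(k-\tfrac12)\ge\varphi_{rj}(t_k)$ for $r\neq k$, so $k$ wins $z_j$. The probability that (6) fails is at most

$$e^{-K/4}+\frac{20}n+\frac{80}K+2\sum_{i\ge1}\Pr(Q_1>Ki/2)\ \le\ e^{-K/4}+\frac{20}n+\frac{800}K\ <\ \frac14 .$$

Since $N-L\ge7n/16$, Lemma 3 yields

$$\mathbb E\nu\ge(L-1)(N-L)\left(\frac12-\frac1n\right)\ge\frac{(L-1)n}{5}.$$

Finally, $L-1\ge\min\{n,H\}/160000-2\ge\min\{n,H\}/400000$. □

### 4.2. The leading constant

In Scheme II the clock rows pass through $B$ to their private columns, which then join the alternation. This recovers the constant $1/2$. In this subsection $m$ is an even integer with

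$$20\le m\le n/7,\qquad H\ge10^6\,\frac{n^3\ln^2n}{m^2}.\tag{7}$$

We use Scheme II with

$$\Lambda=\frac{m\Delta}{30},\qquad K=\frac{\Lambda}{2n},$$

so that (3) holds and $\Lambda\le H/420$. Put $\lambda=48(n/m)\ln n$ and $\ell=\lceil\log_2n\rceil\le2\ln n$. Since $K=Hm/(120n^2)$, condition (7) gives

$$20\ell\lambda<K<\Lambda.\tag{8}$$

Call an arc *light* if its noise is at most $\lambda$. The next lemma is an expansion argument of a standard kind.

**Lemma 6.** *With probability at least $1-3/n$, all of the following hold.*

*(a) Every $\zeta_{ij}$ lies in $[-\lambda,\Lambda]$, and every clock row has light arcs into $R$ and into $B$.*

*(b) At any admissible time when all columns of $B$ have load one, at least $3m/4$ of them have prices within $2\ell\lambda$ of the largest price in $B$. If moreover $m/2$ consecutive clock rows are assigned to $B$, then all prices in $B$ differ by at most $4\ell\lambda$.*

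*(c) $|d_{rj}|\le(4\ell+3)\lambda$ for all $r$ and $j$.*

**Proof.** We have $\lambda\ge3\ln n$ and $\Lambda=2nK\ge3n\ln n$. By (1), the bounds on $\zeta$ fail with probability at most $2/n$.

Call $R,B,Y_0,Y_1,X_0,X_1$ and all intervals of $m/2$ clock rows *targets*. There are at most $n$ targets. We require the following for each target $V$ and each nonempty set $U$ of nodes on the opposite side:

$$\text{at least }\min\{2|U|,\ 3|V|/4\}\text{ nodes of $V$ have a light arc to }U.\tag{9}$$

If (9) fails with $|U|=i$, then there is a set of fewer than $2i$ nodes of $V$ whose complement in $V$ has at least $m/8$ nodes and no light arc to $U$. By (1), the probability of any failure is at most

$$n\sum_{i\ge1}n^i\,n^{2i}\,e^{-\lambda im/(8n)}=n\sum_{i\ge1}n^{-3i}\le\frac1n .$$

Assume (9) and the bounds on $\zeta$. Then (a) holds.

Let $V$ be one of $B,Y_0,Y_1$, with all loads equal to one. For $y,y'\in V$, write $y\to y'$ if the row assigned to $y$ has a light arc to $y'$. This implies $p_{y'}\ge p_y-2\lambda$. By (9), each column reaches at least $3m/4$ columns within $\ell$ steps.

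Suppose also that the rows assigned to $V$ include a target. Then (9) shows that each column is reached within $\ell$ steps from at least $3m/8$ columns. Since $3m/4+3m/8>m$, each column reaches every other within $2\ell$ steps. So prices in $V$ differ by at most $4\ell\lambda$. This proves (b), and by Lemma 2 it applies to $Y_0$ and $Y_1$ at every admissible time.

For (c), fix such a time. Choose light arcs $(r,y)$ and $(x,z_j)$ with $y\in Y_b$ and $x\in X_b$, and a shortest path from $y$ to $\pi(x)$. Exchanging along it gives an $(r,j)$-matching. The exchange adds at most $2\ell+2$ light arcs and removes at most $2\ell+1$ arcs. Thus $d_{rj}\le(4\ell+3)\lambda$.

Conversely, let an optimal $(r,j)$-matching use $(r,y)$ and $(x,z_j)$. Dual feasibility on its other arcs gives $d_{rj}\ge-2\lambda+p_y-u_x$. Since $x$ has a light arc into $Y_b$, we have $u_x\le p_y+(4\ell+1)\lambda$. □

**Theorem 7.** *Let $f$ be log-concave, and let the even integer $m$ satisfy (7). For the matrix of Scheme II, with probability at least $1-3/n$,*

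$$\nu(c)\ge\frac{(n-6m)(n-6m-1)}2 .$$

*If $H/(n\ln^2n)\to\infty$, then $m$ can be chosen as $o(n)$, and the bound is $(1-o(1))\,n(n-1)/2$.*

**Proof.** Assume the conclusions of Lemma 6. At an admissible time, each clock row is assigned to $R$, to $B$ or to its own private column. In the first two cases its private column is empty.

Let $P(t)$ be the largest price in $B$. If $P(3H/4)>0$, then a clock row $r$ is assigned to a column of that price, and

$$P(3H/4)\le u_r\le w_r+\Lambda\le H/2+\Lambda .$$

So the continuous function $t-P(t)$ starts at zero and exceeds $11\Lambda$ at $t=3H/4$. Let $t_k$ be the first time at which it equals $2\kappa_k$. These times are increasing and admissible.

Fix $k$ with $2m\le k\le N$, and write $t=t_k$ and $P=P(t)=t-2\kappa_k$. The light arcs into $R$ and $B$ give, for every clock row $r$,

$$u_r\le t+\lambda,\qquad u_r\le t+\lambda-2K(k-r).\tag{10}$$

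In particular,

$$\pi(r)=z_r\quad\Longrightarrow\quad r\Delta\le t+2\Lambda.\tag{11}$$

*Step 1: all columns of $B$ have load one.* A clock row assigned to $R$ has $u_r\ge t-\lambda$. By (8) and (10), no row $r<k$ is assigned to $R$. Since $P<t$, loads in $B$ are at most one. So at least $k-m-1$ rows are assigned to their private columns, and one of them has index at least $k-m-1$. Using (11), $m\Delta=30\Lambda$ and $\Delta\le2\Lambda$, we obtain

$$t\ge(k-m-1)\Delta-2\Lambda\ge(k-2m)\Delta+26\Lambda.\tag{12}$$

Hence $P\ge15\Lambda$. By (F3), no column of $B$ is empty.

*Step 2: the prices in $B$ are nearly equal.* By Lemma 6(b), at least $3m/4$ of the rows assigned to $B$ satisfy

$$u_r\ge2\kappa_r+P-(2\ell+1)\lambda=t+2K(r-k)-(2\ell+1)\lambda .$$

By (8) and (10), they all have $r\le k$. So one of them has index $r_0\le k-3m/4+1$. Its private column is empty, whence

$$r_0\Delta+\Lambda\ge u_{r_0}\ge t-2\Lambda .$$

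By (11), every row assigned to its private column therefore has index at most

$$r_0+5\Lambda/\Delta\le k-3m/4+1+m/6<k-m/2 .$$

Thus rows $k-m/2,\dots,k-1$ are all assigned to $B$, and row $k$ is assigned to $R\cup B$. The second part of Lemma 6(b) now gives

$$u_k\ge t-(4\ell+1)\lambda.\tag{13}$$

*Step 3: counting.* By (10), $u_r-\kappa_r\le t-\kappa_k+\lambda-K|r-k|$. Together with (8), (13) and Lemma 6(c), this yields

$$\varphi_{kj}-\varphi_{rj}\ge K-(12\ell+8)\lambda>0\qquad(r\neq k).$$

The same bounds give $\varphi_{kj}\ge t-j\Delta-12\Lambda$. By (12), this is positive for $j\le k-2m$. So at time $t_k$ row $k$ wins every $z_j$ with $j\le k-2m$. By Lemma 3,

$$\nu(c)\ge\sum_{k=2m}^{N-1}(k-2m)=\frac{(n-6m)(n-6m-1)}2 .\qquad\square$$

### 4.3. Optimality of the examples

**Lemma 8.** *Almost surely, fewer than $2n$ arcs are tight at every time, and fewer than $4n$ iterations have $\delta=0$.*

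**Proof.** A cycle of tight arcs would give a rational relation among the costs. This proves the first claim.

Next we show that at most one tight arc outside the forest ends in a non-root column. Suppose there are two. Write the equation $u_i-p_j=c_{ij}$ for these two arcs and for all forest arcs. For each root $j$ add one further equation, namely $p_j=0$ or $p_j-t=0$ if either holds. Otherwise $j$ has load one, and by Lemma 1(a) its price cannot be lowered. So a tight arc outside the forest ends in $j$, and we add its equation.

This makes $2n+2$ equations in the $2n+1$ unknowns $u,p,t$. Their left sides satisfy a rational linear dependence. The forms $p_j$ and $p_j-t$ that we used belong to distinct roots and are independent. So the dependence involves an arc and gives a rational relation among the costs, a contradiction.

After an iteration of type 1, the one exceptional arc is the leaving arc, and it ends in $F^S$. If the next iteration is also of type 1, it therefore has $\delta>0$. There are at most $n$ iterations of type 2 and at most $n-1$ of type 3. So at most $2(2n-1)+1$ iterations have $\delta=0$. □

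The next proof reconstructs the run with one arc removed, an idea used for augmenting paths in [8]. The sum over all arcs is then bounded as in the sampling lemma of [21].

**Theorem 9.** *If $f$ is log-concave with amplitude at most $\sigma$, then*

$$S(n,f)\le5n+4(1+\sigma)\,nH.\tag{14}$$

*If $\sigma\le1/20$, then*

$$10^{-7}\,n\min\{n,H\}\ \le\ S(n,f)\ \le\ 5\,n\min\{n,H\}.\tag{15}$$

**Proof.** Fix $a\in[0,H]^{n\times n}$ and put $T=(1+\sigma)H$. While the algorithm runs, some row is assigned to a column of price $t$, and some column has price zero. So $t\le\max c_{ij}-\min c_{ij}$. The algorithm thus ends by time $T$ with probability at least $1-1/n$. The opposite event contributes at most $n/2$ to $\mathbb E\nu$.

For an arc $e=(i,j)$, let $u^e(t),p^e(t)$ be the duals of the run with $e$ deleted. Put $\theta_e(t)=u_i^e(t)-p_j^e(t)$. This function is piecewise linear and independent of $c_e$.

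Suppose $e$ is not tight at time $t$ in the original run. Then $(p(t),\pi)$ is an equilibrium of the problem without $e$, so $p^e(t)\le p(t)$. By Lemma 1(b), the pair $((1-\eta)p(t)+\eta p^e(t),\pi)$ is also an equilibrium of that problem. For small $\eta>0$ the arc $e$ remains non-tight, so this pair is an equilibrium of the original problem. Lemma 1(a) now gives $p^e(t)=p(t)$. We have shown that

$$e\text{ not tight at time }t\quad\Longrightarrow\quad\theta_e(t)=u_i(t)-p_j(t)<c_e.\tag{16}$$

Hence $\mathbb E\,G(\theta_e(t)-a_e)=\Pr(c_e\le\theta_e(t))$ is at most the probability that $e$ is tight. By Lemma 8,

$$\sum_e\mathbb E\,G(\theta_e(t)-a_e)\le2n.\tag{17}$$

If $e$ enters in an iteration with $\delta>0$, then by (16) the function $\theta_e$ rises with slope one to the value $c_e$ during that iteration. Condition on all costs other than $c_e$. A maximal piece $(t',t'']\subseteq(0,T]$ on which $\theta_e$ has slope one contains at most one such entry. It does so with probability at most $\int_{t'}^{t''}G'(\theta_e(t)-a_e)\,dt$.

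By (2) and (17), the expected number of iterations with $\delta>0$ completed by time $T$ is therefore at most

$$\int_0^T\sum_e\mathbb E\left[G(\theta_e(t)-a_e)+\frac2n\right]dt\le4nT .$$

With Lemma 8, this proves (14).

Now let $\sigma\le1/20$. By (2) we have $G'\le1$, so $\sigma H\ge1-n^{-3}\ge 7/8$ and $H\ge17$. The right side of (14) is then at most $5nH$. Theorem 5 and the bound $\nu\le n(n-1)/2$ complete the proof of (15). □

## 5. Results for particular distributions

Table 1 evaluates (15) for several noise distributions, in the original scale where the unperturbed entries lie in $[0,1]$. Its entries follow from the theorems; no numerical experiments are reported. The second column ensures amplitude at most $1/20$.

**Table 1.** Largest expected number of iterations

| Noise | Condition | $H$ | Order of $S(n,f)$ |
|---|---|---|---|
| Uniform on $[0,\sigma]$ | $\sigma\le1/20$ | $n/\sigma$ | $n^2$ |
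| Density proportional to $x^{\alpha-1}$ on $[0,1/20]$ | fixed $\alpha\ge1$ | $20\alpha n^{1/\alpha}$ | $n^{1+1/\alpha}$ |
| Gaussian, standard deviation $\beta$ | $\beta\le1/(100\sqrt{\ln n})$ | $\sim\sqrt{2\ln n}/\beta$ | $\min\{n^2,\ n\sqrt{\ln n}/\beta\}$ |
| Exponential, mean $\beta$ | $\beta\le1/(60\ln n)$ | $(n-1)/\beta$ | $n^2$ |
| Negative of that exponential | $\beta\le1/(60\ln n)$ | $1/\beta$ | $\min\{n^2,\ n/\beta\}$ |

The second row shows that every exponent in $(1,2]$ occurs for a fixed bounded noise distribution. The last two rows show that the variance does not determine the answer. At $\beta=1/(60\ln n)$, reversing the sign of the noise changes the order from $n^2$ to $n\ln n$.

Gaussian noise has amplitude at most $2\beta\sqrt{6\ln n}$ for every $\beta$. So (14) gives $S(n,f)=O(n\ln n)$ for each fixed $\beta>0$. For uniform noise with $\sigma=o(1/\ln^2n)$, Theorem 7 gives $S(n,f)=(1-o(1))\,n(n-1)/2$.

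## 6. Conclusions

The quadratic behavior exhibited in [6] does not require precise data. It persists when every entry receives uniform noise whose width is one twentieth of the cost range. The full bound $n(n-1)/2$ persists asymptotically when the width is $o(1/\log^2n)$. For every log-concave noise of amplitude at most $1/20$, our examples are optimal up to a constant factor.

The constants have not been optimized, and the lower bounds are informative only for large $n$. In Scheme I the block size $m$ is obtained by averaging, whereas Scheme II is fully explicit. We leave open whether the factor $\log^2n$ in Theorem 7 can be removed, and whether the same bounds hold for the two other starting solutions tested in [6].
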